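\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\Od}{\mathrm O(d)}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\nb}[1]{\|#1\|_\infty}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[One Newton--Schulz step replaces spectral initialization]{One Newton--Schulz Step Replaces Spectral Initialization in Orthogonal Group Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal $d\times d$ matrices, given noisy measurements of their pairwise ratios. The Newton--Schulz based Riemannian gradient scheme (NS-RGS) avoids factorizations in its updates, but it still starts from an eigenvector computation. With an exact retraction a random start must fail, because no block can change the sign of its determinant. We show that truncating the retraction to exactly one Newton--Schulz step removes this obstruction. Start from random orthogonal blocks multiplied by any fixed $\alpha\in(0,\alpha_*)$, where $\alpha_*=0.6674\ldots$. After $1.25\log n$ iterations, NS-RGS then converges linearly to the exact maximum likelihood estimator. This holds at the optimal noise order $\sigma\lesssim\sqrt{n/(d+\log n)}$, for $d$ up to a small power of $n$. With two or more Newton--Schulz steps the method fails for every fixed $\alpha\in(0,1]$, even without noise. With one step and $d\le2$ it fails for $\alpha_*<\alpha\le1$, so the constant $\alpha_*$ cannot be raised.
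\end{abstract}

\keywords{group synchronization, Newton--Schulz iteration, random initialization, leave-one-out analysis}
\maketitle

\section{Introduction}

\subsection{Group synchronization}
Let $Z_1,\dots,Z_n\in\Od$ be unknown, and stack them as $Z\in\R^{nd\times d}$. We observe
\[
A=ZZ^\T+\sigma W,
\]
where $W$ is symmetric, its diagonal blocks vanish, and the blocks $W_{ij}$, $i<j$, have independent standard normal entries. The maximum likelihood estimator solves
\begin{equation}\label{eq:ls}
\min_{X_i\in\Od}\ \sum_{i\ne j}\tfrac12\nf{X_iX_j^\T-A_{ij}}^2 .
\end{equation}
Peng, Han, Chen and Huang \cite{PHCH} proposed NS-RGS for this problem. It is Riemannian gradient descent with the polar retraction replaced by $k$ Newton--Schulz steps, so that an update uses only matrix products. Their analysis treats the truncation as an error to be kept small.

One factorization remains, namely the spectral initialization. It has a topological role. The feasible set has $2^n$ connected components, and exact Riemannian gradient descent never leaves the one in which it starts. The truncated iteration, however, is a polynomial map on all of $\R^{nd\times d}$. This suggests the question studied here: \emph{can the inexactness of the retraction take the place of the spectral initialization?}

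\subsection{Related work}
Most convergence results for \eqref{eq:ls} assume a spectral start. Zhong and Boumal \cite{ZB} treated the generalized power method (GPM) for phase synchronization by a leave-one-out argument. Ling \cite{L22} extended it to $\Od$ for $\sigma\lesssim\sqrt{n/d}/(\sqrt d+\sqrt{\log n})$. In the same noise range, \cite{PHCH} proves that NS-RGS with $O(\log\log(nd))$ Newton--Schulz steps reaches a neighborhood of $Z$ at a linear rate.

The components can be joined by enlarging the blocks to size $d\times p$ with $p\ge d+2$, which gives a benign landscape under suitable noise bounds \cite{MB,L26}. Infeasible methods such as the landing algorithm \cite{AP} keep the size of the blocks but work near the manifold. Su and Huang \cite{SH} showed that one Newton--Schulz step, with a line search and a start near the Stiefel manifold, gives convergence to stationarity and a local linear rate.

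The closest result is due to Zhang and Cui \cite{ZC}. They proved that GPM converges from a Haar random start when $d=3$ and $\sigma\le\sqrt n\exp(-C\sqrt{\log n})$. GPM reaches its contraction region in only $O(\sqrt{\log n})$ iterations, but each uses exact polar factors. Like them, we compare the iterates with a signal-free process.

Random starts have also been analyzed for phase retrieval \cite{CCFM} and for approximate message passing over $\mathbb Z_2$ \cite{LFW}. That a small random start imitates a spectral method is known in low-rank matrix recovery \cite{SS}. Our leave-one-out sequences are driven by a low-dimensional statistic of the true iterates, an idea related to the weakly coupled analysis of Ma and Fattahi \cite{MF}.

\subsection{Our contributions}
\begin{itemize}
\item Global convergence without factorizations. With $k=1$ and the update and step size of \cite{PHCH} unchanged, NS-RGS solves \eqref{eq:ls} from a random start of constant radius $\alpha<\alpha_*$ (Theorem \ref{th:main}).
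\item Optimal noise order from a random start. We allow $\sigma\lesssim\sqrt{n/(d+\log n)}$ and $d\le n^\kappa$ for a small absolute $\kappa>0$. Compared with \cite{ZC}, this removes the factor $\exp(-C\sqrt{\log n})$ and the restriction $d=3$. For these $d$ it also allows $\sqrt d$ times more noise than the spectrally initialized results of \cite{L22,PHCH}.
\item A more accurate retraction is worse. Every $k\ge2$ fails from every fixed radius in $(0,1]$. For $k=1$ and $d\le2$, the radius $\alpha_*$ is a sharp threshold (Theorem \ref{th:fail}).
\end{itemize}

\subsection{Notations}
We write $\|\cdot\|$ and $\nf\cdot$ for the operator and Frobenius norms, and $\skw(x)=(x-x^\T)/2$. For $X\in\R^{nd\times d}$ with blocks $X_i$, let $\nb X=\max_i\|X_i\|$. For a linear map $\cR$ on $(\R^{nd\times d},\nf\cdot)$, its operator and Hilbert--Schmidt norms are $\|\cR\|$ and $\hs\cR$. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

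\section{Algorithm and interpretation}

\subsection{The iteration}
A Newton--Schulz step is $S(x)=x(3I-x^\T x)/2$. It applies the scalar function $S(y)=(3y-y^3)/2$ to the singular values of $x$. We draw $H_1,\dots,H_n$ from the Haar measure on $\Od$, independently of each other and of $W$, and set $X_i^0=\alpha H_i$. We then run NS-RGS with step size $1/n$:
\begin{equation}\label{eq:alg}
\begin{aligned}
G_i^t&=\textstyle\sum_{j\ne i}(X_i^t-A_{ij}X_j^t),\\
F_i^t&=X_i^t-\tfrac1{2n}\big(G_i^t-X_i^t(G_i^t)^\T X_i^t\big),\\
X_i^{t+1}&=S^{\circ k}(F_i^t).
\end{aligned}
\end{equation}
Define
\[
f(x,b)=\tfrac12\big(x+b+x(x-b)^\T x\big),\qquad \Phi=S\circ f .
\]
Since $A_{ii}=I$, we have $F_i^t=f(X_i^t,b_i^t)$ with $b^t=AX^t/n$. For $k=1$ the update is therefore $X^{t+1}=\Psi(X^t)$, where $\Psi(X)_i=\Phi(X_i,(AX)_i/n)$. Note that $\Phi(x,x)=S(x)$, and that $\Phi(UxV,UbV)=U\Phi(x,b)V$ for $U,V\in\Od$.

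\subsection{Why one step is special}
The linearization of \eqref{eq:alg} at $X=0$ is $\frac12(\frac32)^k(I+A/n)$. Without noise and with $k=1$, its eigenvalues are $3/2$ on the range of $Z$ and $3/4$ on the orthogonal complement. The origin is thus a saddle whose unstable directions are exactly the signal. For $k\ge2$ all eigenvalues are at least $9/8$, and the origin repels.

At a random start $b^0$ is small. For $k=1$ the blocks therefore first follow $X_i^t\approx a_tH_i$, where $a_0=\alpha$ and $a_{t+1}=\varphi(a_t)$, with
\begin{equation}\label{eq:phi}
\varphi(a)=S\Big(\frac{a+a^3}2\Big)=a+\frac{a(1-a^2)(a^6+4a^4+7a^2-4)}{16}.
\end{equation}
Let $\alpha_*=0.6674\ldots$ be the positive root of $a^6+4a^4+7a^2=4$. Below $\alpha_*$ the blocks shrink toward the saddle and leave it along the signal. Above $\alpha_*$ they approach $\Od$ with their initial, random determinants.

\section{Main results}

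\begin{theorem}\label{th:main}
There is an absolute constant $\kappa>0$ such that for every $\alpha\in(0,\alpha_*)$ there are $\theta>0$ and $n_0$ with the following property. Suppose $n\ge n_0$, $d\le n^\kappa$ and
\[
\sigma\le\theta\sqrt{\frac n{d+\log n}} .
\]
For any fixed $Z$, with probability $1-O(n^{-\kappa})$, the iterates \eqref{eq:alg} with $k=1$ converge to a matrix $\widehat X$, and:
\begin{enumerate}
\item[(a)] $\widehat X$ solves \eqref{eq:ls}, uniquely up to a common right factor in $\Od$, and $\nb{\widehat X-ZQ}\le1/10$ for some $Q\in\Od$;
\item[(b)] $\nf{X^t-\widehat X}\le2^{-(t-1.25\log n)}$ for all $t\ge1.25\log n$;
\item[(c)] $\|Z^\T X^t\|/n\le n^{-1/100}$ for all $t\le1.2\log n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:fail}
Fix $k\ge1$ and $\alpha\in(0,1]$. Suppose that either $k\ge2$ and $d\le n^\kappa$, or $k=1$, $\alpha>\alpha_*$ and $d\le2$. There are $c,t_0,n_0>0$, depending only on $k$ and $\alpha$, such that the following holds with probability $1-O(n^{-\kappa})$ when $n\ge n_0$ and $0\le\sigma\le c/\sqrt d$. For all $t\ge t_0$ and all $Q\in\Od$, at least $0.49n$ blocks satisfy $\|X_i^t-Z_iQ\|\ge1$.
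\end{theorem}

\begin{remark}
No estimator attains the blockwise bound in (a) at a higher order of noise. Start from $Z=(I;\dots;I)$. Replacing one of the first $n-1$ blocks by $\diag(-1,1,\dots,1)$ gives $n-1$ alternatives at Kullback--Leibler divergence at most $2n/\sigma^2$. For large $d$, letting $Z_1$ range over a $1$-separated subset of $\Od$ gives $e^{\Omega(d^2)}$ alternatives at divergence at most $2nd/\sigma^2$. The bound in (a) determines each $Z_iZ_n^\T$ to within $1/4$, so it identifies the alternative. Fano's inequality then forces $\sigma^2\lesssim n/(d+\log n)$.
\end{remark}

\begin{remark}
If the $Z_i$ are themselves independent Haar matrices, as in the synthetic experiments of \cite{PHCH}, the proof below applies directly to the deterministic start $X_i^0=I/2$.
\end{remark}

\section{Proofs}\label{sec:proofs}
Replace $X_i,Z_i,W_{ij}$ by $H_i^\T X_i,H_i^\T Z_i,H_i^\T W_{ij}H_j$. This commutes with \eqref{eq:alg}. We may therefore assume that \emph{$X_i^0=\alpha I$ and that the $Z_i$ are independent Haar matrices, independent of $W$.} Theorem \ref{th:fail} is proved in Appendix \ref{app:fail}. Everywhere else $k=1$ and $\alpha<\alpha_*$. Put
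\[
B=\frac{\sigma W}n,\quad \Pi=\frac{ZZ^\T}n,\quad M(X)=\frac{Z^\T X}n,\quad M^t=M(X^t),
\]
so that $AX/n=ZM(X)+BX$. We argue on the event $\|B\|\le3\theta$ (Lemma \ref{le:gauss}).

We first choose $\kappa$ small, then $\theta$ small in terms of $\alpha$ and $\kappa$, and finally $n$ large. The letter $K$ denotes constants depending only on $\alpha$ and $\kappa$. We write $x\prec y$ if $x\le n^{C\kappa}y$ with $C$ independent of $\kappa$. Thus $K$, $d$, $\log n$ and $(1+C\kappa)^{2\log n}$ are all $\prec1$. Set
\begin{gather*}
\delta=\sqrt\theta,\qquad\rho=\tfrac34+\kappa,\qquad s_t=n^{-1/2}(\tfrac32)^t,\\
T_1=\lfloor0.8\log n\rfloor,\qquad T=\lceil(\tfrac12+C_0\kappa)\log_{3/2}n\rceil .
\end{gather*}
The absolute constant $C_0$ is fixed in Section \ref{sec:init} and does not depend on $\kappa$. We have $1.2\log n\le T\le1.25\log n$ and
\begin{equation}\label{eq:num}
n^{-0.18}\le s_{T_1}\le n^{-0.175},\qquad\rho^{T_1}\le n^{-0.22}.
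\end{equation}

\subsection{Error contraction}
For $b=AX/n$ define
\[
\Omega_i=\skw(X_i^\T b_i),\quad N_i=I-X_i^\T X_i,\quad r_i=\nf{\Omega_i}+\nf{N_i},
\]
and the residual $r(X)=(\sum_ir_i^2)^{1/2}$.

\begin{lemma}\label{le:local}
Suppose $\|B\|$, $\nb{BX}$ and $\nb{X-ZQ}$ are at most $\ep$, where $Q\in\Od$ and $\ep$ is below a small absolute constant. Then
\[
r(\Psi(X))\le C\ep\,r(X),\qquad\nf{\Psi(X)-X}\le Cr(X).
\]
If $r(X)=0$, then $X$ solves \eqref{eq:ls}, uniquely up to a right factor in $\Od$.
\end{lemma}

Before this lemma applies, the iterates cross the region
\begin{equation}\label{eq:region}
\nb X\le1,\qquad\nb{X-ZM(X)}\le\delta,\qquad\nb{BX}\le\delta,
\end{equation}
which contains the origin.

\begin{lemma}\label{le:cone}
Let $X$ satisfy \eqref{eq:region}, and put $M=M(X)$. For $v\in\R^d$ let $p=\|\Pi Xv\|$ and $q=\|(I-\Pi)Xv\|$. Define $p^+,q^+,M^+$ in the same way from $\Psi(X)$. If $q\le p$, then $q^+\le p^+$. If $q>p$, then $q^+\le\rho q$. If $q\le p$ for every $v$, then
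\[
\smin(M^+)\ge(1-C\delta)S(\smin(M)),\qquad\|M^+\|\le(\tfrac32+C\delta)\|M\|.
\]
\end{lemma}
Both lemmas are proved in Appendix \ref{app:local}.

\subsection{Leave-one-out sequences}\label{sec:loo}
We remove a single scalar row of the noise instead of a block row. This saves the factor $\sqrt d$. Let $l\le n$, and let $u$ range over a $1/2$-net of the unit sphere of $\R^d$ with at most $5^d$ points. Let $e\in\R^{nd}$ equal $u$ in block $l$ and zero elsewhere. Put
\[
w=Be,\qquad B'=(I-ee^\T)B(I-ee^\T)=B-we^\T-ew^\T .
\]
Then $\|B'\|\le\|B\|$, and $w$ is independent of $(B',Z)$. A prime marks an object built from $B'$ in place of $B$. For every $V\in\R^{nd\times d}$,
\begin{equation}\label{eq:loo}
\nb{BV}\le2\max_{l,u}\|w^\T V\|,\qquad\nf{(B-B')V}\le3\theta\nb V+\|w^\T V\|.
\end{equation}

Suppose that for each $(l,u)$ we are given a map $\Xi:(\R^{d\times d})^{T_1}\to\R^{nd\times d}$ and a matrix $\bar X^{T_1}$, both determined by $(B',Z)$. Consider the conditions
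\begin{subequations}\label{eq:I}
\begin{align}
&\nb{X^t}+\nb{BX^t}\le K\rho^t+n^{-1/60},\quad\|M^t\|\prec s_t\qquad(t\le T_1),\label{eq:I1}\\
&s_{T_1}\prec\smin(M^{T_1}),\label{eq:I2}\\
&\nf{X^{T_1}-\Xi(m)}\le\delta\quad\text{whenever }\max_{s<T_1}\nf{m^s-M^s}\le1/n,\label{eq:I3}\\
&\nf{X^{T_1}-\bar X^{T_1}}\le n^{-1/60}(\tfrac32)^{T_1},\label{eq:I4}
\end{align}
\end{subequations}
where the last two are required for all $(l,u)$.

\begin{lemma}\label{le:middle}
Outside an event of probability $O(n^{-5})$, conditions \eqref{eq:I} imply that $X^t$ satisfies \eqref{eq:region} for $T_1\le t\le T$.
\end{lemma}
The proof is in Appendix \ref{app:middle}.

\subsection{Random initialization}\label{sec:init}
The initial overlap $M^0$ has size about $n^{-1/2}$, while the nonlinear terms are of order one. The next lemma shows that every direction of the overlap survives them.

\begin{lemma}\label{le:init}
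There is a choice of $\Xi$ and $\bar X^{T_1}$ for which \eqref{eq:I} holds with probability $1-O(n^{-\kappa})$.
\end{lemma}
The proof is in Appendix \ref{app:init}. It does not involve $C_0$.

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:I1} and Lemma \ref{le:middle}, there is $t_1$ independent of $n$ such that \eqref{eq:region} holds for $t_1\le t\le T$.

Suppose $q>p$ at time $T_1$ for some unit vector $v$. By Lemma \ref{le:cone}, $q>p$ throughout $[t_1,T_1]$. At time $T_1$ we then have
\[
\sqrt n\,\|M^{T_1}v\|=p<q\le\sqrt n\,\rho^{T_1-t_1},
\]
which contradicts \eqref{eq:num} and \eqref{eq:I2}. So $q\le p$ for all $v$ and all $T_1\le t\le T$. Lemma \ref{le:cone} and \eqref{eq:I1} now give $\|M^t\|\prec s_t$ for $t\le T$. This proves (c), since $s_t\le n^{-0.013}$ for $t\le1.2\log n$.

The map $g(y)=(1-C\delta)S(y)$ increases on $[0,1]$ and satisfies $g(y)\ge(\frac32-\kappa)y$ for $y\le\sqrt\kappa$. Its orbit from $\sqrt\kappa$ increases to a fixed point $1-O(\delta)$. By \eqref{eq:I2}, $\smin(M^t)$ thus reaches $\sqrt\kappa$ by time $(\frac12+C\kappa)\log_{3/2}n$. It exceeds $1-C\delta$ after a further number of steps independent of $n$. We fix $C_0$ so that $\smin(M^t)\ge1-C\delta$ for $T-\lceil\kappa\log n\rceil\le t\le T$.

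On this interval Lemma \ref{le:local} applies with $\ep=C\delta$ and $Q$ the polar factor of $M^t$. The residual starts below $C\sqrt{nd}\le n$. For small $\theta$ it contracts by $e^{-2/\kappa}$ at each step, so $r(X^T)\le1/n$.

Now keep the $Q$ of time $T$. As long as the hypotheses of Lemma \ref{le:local} hold with $2\ep$, the residual at least halves at each step, and $\nf{X^t-X^T}\le C/n$. By induction they hold for all $t\ge T$. Hence $X^t\to\widehat X$ with $r(\widehat X)=0$ and $\nf{X^t-\widehat X}\le2^{-(t-T)}$. This proves (a) and (b).
\end{proof}

\section{Discussion}
With one Newton--Schulz step, NS-RGS passes through nearly singular matrices and selects the correct component of $\Od^n$ on the way out. Further steps close this route.

Three questions remain open. First, for $k=1$, $\alpha>\alpha_*$ and $d\ge3$, Appendix \ref{app:fail} shows that the iterates approach a wrong component, but we have not proved that they stay near it. Second, we have not optimized $\kappa$, $\theta$ or $n_0$, and we do not know whether the restriction $d\le n^\kappa$ is needed. Third, Theorem \ref{th:fail} concerns a fixed radius. The linearization suggests that $k\ge2$ succeeds for $\alpha\ll n^{-(k\log_2(3/2)-1)/2}$, but this is only a heuristic.

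\section{Technical lemmas}

\begin{lemma}\label{le:gauss}
With probability $1-e^{-\Omega(nd)}$, $\|W\|\le3\sqrt{nd}$. If $V\in\R^{nd\times d}$ is determined by $(B',Z)$, then with probability at least $1-e^{-y^2/2}$,
\[
\|w^\T V\|\le(\sigma/n)(\sqrt d+y)\|V\| .
\]
In particular $\|w^\T V\|\le C\theta\|V\|/\sqrt n$ with probability at least $1-5^{-d}n^{-10}$.
\end{lemma}
\begin{proof}
These are standard Gaussian concentration bounds \cite{V}. The second uses that $w$ is independent of $V$ and has covariance at most $(\sigma/n)^2I$.
\end{proof}

\begin{lemma}\label{le:der}
Let $|\cdot|$ be either the operator or the Frobenius norm.
\begin{enumerate}
\item[(i)] If $\|x\|,\|b\|\le\varrho\le3$, then $\partial_x\Phi$ and $\partial_b\Phi$ are within $C\varrho^2$ of $\frac34\mathrm{Id}$, and $|D^2\Phi[h,\tilde h]|\le C\varrho\|h\|\,|\tilde h|$.
\item[(ii)] If $\|m\|\le1$, then $|\partial_x\Phi(m,m)[h]|\le0.943|h|$ and $\nf{DS(m)[h]}\le\frac32\nf h$.
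\item[(iii)] If $x,\tilde x,b,\tilde b$ are within a small absolute distance of such an $m$ in operator norm, then $|\Phi(x,b)-\Phi(\tilde x,\tilde b)|\le0.95|x-\tilde x|+C|b-\tilde b|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $\Phi(x,b)-\frac34(x+b)$ is a fixed linear combination of products of at least three factors from $x,b,x^\T,b^\T$. This gives (i).

For (ii), equivariance lets us take $m$ diagonal and nonnegative. With $P=m^2$, differentiation gives
\[
4\,\partial_x\Phi(m,m)[h]=\tfrac13\big[(3I-P)h(3I-P)-4PhP\big]+m(I-P)h^\T m+mh^\T(I-P)m .
\]
The bracket is the product of the row $(3I-P,\,2P)$, the matrix $\diag(h,h)$ and the column $(3I-P;\,-2P)$. Since $(3-y)^2+4y^2\le9$ on $[0,1]$, its operator norm is at most $9\|h\|$. The bracket also multiplies each entry of $h$ by a number in $[0,9]$, which gives the same bound in Frobenius norm. Finally $\|m(I-P)\|\le2/(3\sqrt3)$, and $(3+4/(3\sqrt3))/4<0.943$. On symmetric and skew matrices, $DS(m)$ multiplies entry $(a,c)$ by $(3-m_a^2-m_c^2\mp m_am_c)/2\in[0,\frac32]$.

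Part (iii) follows from (i) and (ii) by integrating along a segment.
\end{proof}

For a linear map $\cR$ on $\R^{nd\times d}$, define its partial trace $\tau(\cR)\in\R^{d\times d}$ by
\[
x^\T\tau(\cR)y=\frac1{nd}\sum_{p=1}^{nd}\langle e_py^\T,\cR[e_px^\T]\rangle ,
\]
where $(e_p)$ is the standard basis. By Cauchy--Schwarz,
\begin{equation}\label{eq:tau}
\|\tau(\cR)\|\le\|\cR\|,\qquad\|\tau(\cR)\|\le n^{-1/2}\hs\cR .
\end{equation}
The identity has partial trace $I$, and blockwise transposition has partial trace $I/d$.

\begin{lemma}\label{le:haar}
Let $V$ and $\cR$ be deterministic. With probability at least $1-5^{-d}n^{-10}$, for all $m\in\R^{d\times d}$,
\begin{gather*}
\nf{Z^\T V}\prec\nf V,\qquad\nf{\cR[Zm]}\prec\hs\cR\nf m,\\
\max_i\nf{\cR[Zm]_i}\prec\|\cR\|\nf m,\\
\nf{Z^\T\cR[Zm]/n-m\,\tau(\cR)}\prec n^{-1/2}\|\cR\|\nf m .
\end{gather*}
\end{lemma}
\begin{proof}
Since $d\prec1$, it suffices to treat matrix units $m$. For fixed $U$, Hoeffding's inequality gives $|\langle U,Z\rangle|\prec\nf U$ with probability $1-5^{-d}n^{-20}$. Applying this to each entry proves the first three bounds.

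An entry of $Z^\T\cR[Zm]$ is a quadratic form $\sum_{i,j}q_{ij}(Z_i,Z_j)$ with $|q_{ii}|\le d\|\cR\|$ and $\sum_{i,j}q_{ij}^2\le nd^4\|\cR\|^2$. The entries of $Z$ are uncorrelated with variance $1/d$, so $\mathbb E\,Z^\T\cR[Zm]=nm\,\tau(\cR)$. Hoeffding's inequality controls the diagonal sum. In the off-diagonal sum, multiply the $Z_i$ by independent random signs, which preserves their law. Then apply the Hanson--Wright inequality \cite[Theorem 6.2.1]{V} to the signs. Both deviations are $\prec\sqrt n\|\cR\|$.
\end{proof}

\begin{lemma}\label{le:small}
If $V$ is deterministic and $1\prec\smin(V_i)\le\|V_i\|\prec1$ for all $i$, then $1\prec\smin(Z^\T V/\sqrt n)$ with probability $1-O(n^{-\kappa})$.
\end{lemma}
\begin{proof}
We use Yurinskii's coupling \cite[Chapter 10]{P}. A sum of independent centered vectors $\xi_i\in\R^N$ can be coupled to within $3\ep$ of a centered Gaussian vector with the same covariance, except with probability $C\beta(1+|\log\beta|)$, where $\beta=N\ep^{-3}\sum_i\mathbb E\|\xi_i\|^3$.

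Take $\xi_i=Z_i^\T V_i/\sqrt n\in\R^{d^2}$ and $\ep=n^{-1/10}$, so that $\beta\prec n^{-1/5}$. The Gaussian is $G\Sigma^{1/2}$, where $G$ is a standard $d\times d$ Gaussian matrix and $\Sigma=V^\T V/(nd)$ satisfies $1\prec\smin(\Sigma)$. Now use $\mathbb P(\smin(G)\le y/\sqrt d)\le Cy$ \cite{E} with $y=n^{-\kappa}$.
\end{proof}

\appendix

\section{Proof of Lemmas \ref{le:local} and \ref{le:cone}}\label{app:local}

\subsection{Proof of Lemma \ref{le:local}}
Here $O(\cdot)$ bounds the Frobenius norm. In operator norm, $X_i$ and $b_i$ are within $C\ep$ of $Z_iQ$, and $\|\Omega_i\|,\|N_i\|\le C\ep$. We have
\[
F_i=X_i+X_i\Omega_i+\tfrac12(I-X_iX_i^\T)(b_i-X_i)=X_i(I+\Omega_i)+O(\ep r_i).
\]
Hence $\tilde N_i:=I-F_i^\T F_i=N_i+O(\ep r_i)$, and $\|\tilde N_i\|\le C\ep$. The new block is $X_i^+=F_i(I+\tilde N_i/2)$, so
\begin{gather*}
N_i^+=\tfrac34\tilde N_i^2+\tfrac14\tilde N_i^3=O(\ep r_i),\\
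U_i:=X_i^+-X_i=Z_iQ(\Omega_i+N_i/2)+O(\ep r_i).
\end{gather*}
This gives $\nf U\le Cr(X)$. Next,
\[
\Omega_i^+=\big[\Omega_i+\skw(U_i^\T b_i)\big]+\skw\big((X_i^+)^\T Z_iM(U)\big)+\skw\big((X_i^+)^\T(BU)_i\big).
\]
The bracket is $O(\ep r_i)$. Since $\sum_j\Omega_j=\skw(X^\T AX)/n=0$, the matrix $Q^\T M(U)$ is symmetric up to $O(\ep r(X)/\sqrt n)$. The second term is therefore $O(\ep r(X)/\sqrt n)$. The third terms have total Frobenius norm at most $C\|B\|\nf U$. Thus $r(X^+)\le C\ep\,r(X)$.

If $r(X)=0$, we use the standard dual certificate \cite{ZB,L22}. The blocks $X_i$ are orthogonal, and $\Lambda=\diag(b_iX_i^\T)$ is symmetric and within $C\ep$ of $I$. The matrix $\Lambda-A/n$ annihilates $X$ and is positive definite on the kernel of $\Pi$, which has codimension $d$. So it is positive semidefinite, with kernel the range of $X$. For any feasible $Y$,
\[
\langle A/n,XX^\T-YY^\T\rangle=\langle\Lambda-A/n,YY^\T\rangle\ge0,
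\]
with equality only if $Y\in X\Od$. The objective in \eqref{eq:ls} at $Y$ is a constant minus $\langle A,YY^\T\rangle$, which finishes the proof. \qed

\subsection{Proof of Lemma \ref{le:cone}}
We can write $\Psi(X)=LX$, where
\[
L=\diag\Big(\frac{3I-F_iF_i^\T}2\Big)\cdot\frac{I+\Pi+B+\diag\big(X_i(X_i-b_i)^\T\big)}2 .
\]
By \eqref{eq:region}, $X_i$, $b_i$ and $F_i$ are within $C\delta$ of $Z_iM$. So $L$ is within $C\delta$ of $\diag(Z_i\Gamma Z_i^\T)(I+\Pi)/2$, where $\Gamma=(3I-MM^\T)/2$. The eigenvalues of $\Gamma$ lie in $[1,\frac32]$, and $\diag(Z_i\Gamma Z_i^\T)$ commutes with $\Pi$. Therefore
\[
q^+\le\tfrac34q+C\delta(p+q),\qquad\sqrt n\,\|M^+v-\Gamma Mv\|\le C\delta(p+q).
\]
All claims follow, because $p=\sqrt n\|Mv\|\le\sqrt n\|\Gamma Mv\|$, $\Gamma M=S(M)$, and $S$ increases on $[0,1]$. \qed

\section{Proof of Lemma \ref{le:middle}}\label{app:middle}
Near the saddle an ordinary leave-one-out sequence separates from $X^t$ at rate $3/2$. We therefore use two kinds of auxiliary sequences for each $(l,u)$. Both are determined by $(B',Z)$.

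\emph{Driven sequences.} Let $\mathcal G$ be the set of sequences $m=(m^0,\dots,m^T)$ of $d\times d$ matrices with entries in $n^{-2}\mathbb Z\cap[-1,1]$. Then $\log|\mathcal G|\le Cd^2\log^2n$. For $m\in\mathcal G$ put
\[
\tilde X^{T_1}(m)=\Xi(m^0,\dots,m^{T_1-1}),\quad
\tilde X_i^{t+1}(m)=\Phi\big(\tilde X_i^t(m),Z_im^t+(B'\tilde X^t(m))_i\big).
\]

\emph{A reference sequence.} The set
\[
\mathcal K=\{X:\|M(X)\|\le1,\ \nb{X-ZM(X)}\le\delta,\ \nb{B'X}\le\delta\}
\]
is closed and convex. Put $\bar X^{t+1}=\Psi'(\mathrm{proj}_{\mathcal K}\bar X^t)$ for $t\ge T_1$, with the projection taken in Frobenius norm.

The map $\Psi'$ is $(\frac32+C\delta)$-Lipschitz on $\mathcal K$. Indeed, at $X\in\mathcal K$ with $M=M(X)$, its derivative is within $C\delta$ of the map whose $i$th block is
\[
U\mapsto Z_i\big(\partial_x\Phi(M,M)[Z_i^\T U_i]+\partial_b\Phi(M,M)[M(U)]\big).
\]
This map sends $Zh$ to $Z\,DS(M)[h]$ and preserves the orthogonal complement $\{M(U)=0\}$. By Lemma \ref{le:der}(ii) its norm is at most $3/2$.

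By Lemma \ref{le:gauss} and a union bound, with probability $1-O(n^{-5})$ we have, for all $l,u,m$ and $T_1\le t\le T$,
\begin{equation}\label{eq:union}
\|w^\T\bar X^t\|\le\frac{C\theta\|\bar X^t\|}{\sqrt n},\qquad
\|w^\T(\tilde X^t(m)-\bar X^t)\|\prec\frac{\nf{\tilde X^t(m)-\bar X^t}}{\sqrt n}.
\end{equation}
As this holds for every $m$, we may now choose $m^t$ to be a grid point nearest to $M^t$, and write $\tilde X^t=\tilde X^t(m)$. Then $\nf{m^t-M^t}\le1/n$ whenever $\|M^t\|\le1$.

Let $\omega_t=\max_{i,j}\|Z_i^\T X_i^t-Z_j^\T X_j^t\|$. We prove by induction that, for all $(l,u)$,
\begin{equation}\label{eq:ind}
\begin{gathered}
\nb{X^t}\le1,\qquad\omega_t\le\delta,\qquad\nf{X^t-\tilde X^t}\le\delta,\\
\nf{X^t-\bar X^t}\le n^{-1/60}(\tfrac32+\kappa)^t .
\end{gathered}
\end{equation}
At $t=T_1$ this follows from \eqref{eq:I}. Assume it at some $t\le T$. Then $\nf{X^t-\bar X^t}\prec n^{1/2-1/60}$, and \eqref{eq:union} gives
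\[
\|w^\T X^t\|\le3\theta\nf{X^t-\tilde X^t}+\|w^\T(\tilde X^t-\bar X^t)\|+\|w^\T\bar X^t\|\le C\theta .
\]
By \eqref{eq:loo}, $\nb{BX^t}$ and $\nf{(B-B')X^t}$ are at most $C\theta$. Since $\delta=\sqrt\theta$, the iterate $X^t$ satisfies \eqref{eq:region} and lies in $\mathcal K$.

We have $\|F_i^t\|\le1+C\delta$, and $|S|\le1$ on $[0,2]$. So $\nb{X^{t+1}}\le1$. Lemma \ref{le:der}(iii) gives $\omega_{t+1}\le0.95\delta+C\theta\le\delta$ and
\[
\nf{X^{t+1}-\tilde X^{t+1}}\le0.95\delta+C\big(n^{-1/2}+\nf{(B-B')X^t}+3\theta\delta\big)\le\delta .
\]
Finally, the projection is nonexpansive and fixes $X^t$, so
\[
\nf{X^{t+1}-\bar X^{t+1}}\le C\theta+(\tfrac32+C\delta)\nf{X^t-\bar X^t}.
\]
Since $n^{-1/60}(\frac32)^{T_1}\ge1$, this proves \eqref{eq:ind} at $t+1$. \qed

\section{Proof of Lemma \ref{le:init}}\label{app:init}
Throughout this appendix $t\le T_1$.

\subsection{The signal-free iterates}
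Let $Y_i^0=\alpha I$ and $Y_i^{t+1}=\Phi(Y_i^t,(BY^t)_i)$. This sequence is independent of $Z$. By \eqref{eq:phi}, $\varphi(a)/a$ is at most a constant smaller than one on $(0,\alpha]$, so $\sum_ta_t^2\le K$. Since $\varphi(a)\le\frac34a(1+a^2)$, we get $a_t\le K(\frac34)^t$. Put
\[
\xi_t=\max_i\|Y_i^t-a_tI\|+\max_{l,u}\nf{Y^t-Y'^t}.
\]
Apply Lemma \ref{le:gauss} to every $Y'^t$. With probability $1-O(n^{-5})$ this gives $\|w^\T Y^t\|\le C\theta(a_t+\xi_t)$ for all $l,u,t$. By \eqref{eq:loo}, a bound of the same form holds for $\nb{BY^t}$ and $\nf{BY^t-B'Y'^t}$.

As long as $\xi_t\le\rho^t$, Lemma \ref{le:der}(i) and $\Phi(aI,0)=\varphi(a)I$ yield
\[
\xi_{t+1}\le(\tfrac34+C\theta+K\rho^{2t})\xi_t+K\theta(\tfrac34)^t,\qquad\xi_0=0 .
\]
Iterating gives $\xi_{t+1}\le K\theta\rho^{t+1}$, which closes the induction for small $\theta$. Thus
\begin{equation}\label{eq:null}
\xi_t+\nb{BY^t}+\nf{BY^t-B'Y'^t}\le K\theta\rho^t .
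\end{equation}
This event depends only on $B$. We condition on such a $B$.

\subsection{Response operators}
With derivatives taken at $(Y_i^t,(BY^t)_i)$, define
\[
\cL_t[U]_i=\partial_b\Phi[U_i],\qquad\cJ_t[U]_i=\partial_x\Phi[U_i]+\cL_t[BU]_i .
\]
For $s<t$ let $\cR_{s,t}=\cJ_{t-1}\cdots\cJ_{s+1}\cL_s$ and $\tau_{s,t}=\tau(\cR_{s,t})$. By \eqref{eq:null} and Lemma \ref{le:der}(i), $\cJ_t$ and $\cL_t$ are within $\eta_t:=C\theta+K\rho^{2t}$ of $\frac34\mathrm{Id}$. Hence
\[
\|\tau_{s,t}\|\le\|\cR_{s,t}\|\le\gamma_{s,t}:=\prod_{j=s}^{t-1}(\tfrac34+\eta_j)\le K\rho^{t-s},
\]
and the same holds with primes. For nonnegative sequences,
\begin{equation}\label{eq:volt}
x_t\le y_t+\sum_{s<t}\gamma_{s,t}x_s\ \text{ for all }t
\quad\Longrightarrow\quad x_t\prec\sum_{s\le t}(\tfrac32)^{t-s}y_s .
\end{equation}
Indeed, $z_t=\sum_{s<t}\gamma_{s,t}x_s$ satisfies $z_{t+1}\le(\frac34+\eta_t)(2z_t+y_t)$.

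By \eqref{eq:null}, the block diagonal operators in $\cJ_t$ and $\cL_t$ differ from their primed versions by at most $Kd$ in Hilbert--Schmidt norm. Left multiplication by $B-B'$ has Hilbert--Schmidt norm $\sqrt{2d}\,\|w\|$. Telescoping the products and using \eqref{eq:tau}, we get
\begin{equation}\label{eq:hs}
\hs{\cR_{s,t}-\cR'_{s,t}}\prec1,\qquad\|\tau_{s,t}-\tau'_{s,t}\|\prec n^{-1/2}.
\end{equation}
Define matrices that depend only on $B$ by
\begin{equation}\label{eq:V}
V^t=Y^t+\sum_{s<t}V^s\tau_{s,t}.
\end{equation}
By \eqref{eq:volt}, $\nb{V^t},\nb{V'^t}\prec(\frac32)^t$. Subtract the primed recursion from \eqref{eq:V}. Then \eqref{eq:null}, \eqref{eq:hs} and \eqref{eq:volt} give
\begin{equation}\label{eq:VV}
\nf{V^t-V'^t}\prec(\tfrac32)^t .
\end{equation}
With probability $1-O(n^{-5})$, the bounds of Lemma \ref{le:haar} hold for all the operators $\cR_{s,t}$, $B\cR_{s,t}$, $\cR_{s,t}-\cR'_{s,t}$ and all the matrices $Y^t$, $V^t-V'^t$. We work on this event.

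\subsection{The response to the signal}
Write
\[
X^t=Y^t+D^t+E^t,\qquad D^t=\sum_{s<t}\cR_{s,t}[ZM^s].
\]
We claim that $\nf{E^t}\le n^{-1/50}$. We have $E^0=0$. Assume the claim up to time $t<T_1$. For $j\le t$,
\begin{equation}\label{eq:M}
M^j=\frac{Z^\T(Y^j+E^j)}n+\sum_{s<j}\frac{Z^\T\cR_{s,j}[ZM^s]}n .
\end{equation}
In Frobenius norm, the first term is $\prec n^{-1/2}$ and the $s$th summand is at most $\gamma_{s,j}\nf{M^s}$. So \eqref{eq:volt} and Lemma \ref{le:haar} give
\begin{equation}\label{eq:D}
\nf{M^j}+\max_i\big(\nf{D_i^j}+\nf{(BD^j)_i}\big)\prec s_j .
\end{equation}

Since $D^{j+1}=\cJ_jD^j+\cL_j[ZM^j]$, the difference $E^{j+1}-\cJ_jE^j$ is the Taylor remainder of $\Phi$. Let $\ep_i=\nf{E_i^j}+\nf{(BE^j)_i}$. By Lemma \ref{le:der}(i), the $i$th block of the remainder has Frobenius norm
\[
\prec(\rho^j+s_j+\ep_i)(s_j+\ep_i)^2\prec(\rho^j+s_j)s_j^2+\ep_i^2 .
\]
The quantity $(\rho^j+s_j)s_j^2$ increases with $j$. By \eqref{eq:num},
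\[
\nf{E^{j+1}-\cJ_jE^j}\prec\sqrt n\,s_{T_1}^3+\nf{E^j}^2\prec n^{-1/40}.
\]
Summing over $j$ gives $\nf{E^{t+1}}\prec n^{-1/40}$, with a constant that does not depend on $t$. The claim follows for small $\kappa$, and \eqref{eq:D} then holds for all $j\le T_1$. Together with \eqref{eq:null}, this proves \eqref{eq:I1}.

By the last bound of Lemma \ref{le:haar}, \eqref{eq:M} now reads
\[
M^t=Z^\T Y^t/n+\sum_{s<t}M^s\tau_{s,t}
\]
up to an error $\prec n^{-1/2-1/50}$. The sequence $Z^\T V^t/n$ solves this recursion exactly. By \eqref{eq:volt},
\begin{equation}\label{eq:MV}
\nf{M^t-Z^\T V^t/n}\prec n^{-1/50}s_t .
\end{equation}

\subsection{Proof of \eqref{eq:I2}}
By \eqref{eq:MV} and Lemma \ref{le:small}, applied to $(\frac23)^{T_1}V^{T_1}$, it suffices to show that $(\frac32)^{T_1}\prec\smin(V_i^{T_1})$ for all $i$.

First take $B=0$, and write $a=a_t$ and $y=(a+a^3)/2$. On symmetric $(+)$ and skew $(-)$ blocks, $\cJ_t$ and $\cL_t$ act as the scalars
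\begin{gather*}
j_t^+=\tfrac34(1+3a^2)(1-y^2),\qquad\ell_t^+=\tfrac34(1-a^2)(1-y^2),\\
j_t^-=\ell_t^-=\tfrac34(1+a^2)(1-y^2/3)=a_{t+1}/a_t .
\end{gather*}
Since $a^2\le\frac12$ and $y^2\le\frac9{16}a^2$, we have $j_t^\pm\ge\frac34$ and $\ell_t^\pm\ge\frac14$. Moreover
\[
\tau_{s,t}=\sum_\pm\frac{d\pm1}{2d}\,j_{t-1}^\pm\cdots j_{s+1}^\pm\,\ell_s^\pm\,I .
\]
So $V_i^t=v_tI$, and \eqref{eq:V} gives $v_{t+1}\ge\frac34v_t+\frac14v_t$. Thus $v_t$ is nondecreasing, with $v_0=\alpha$.

Return to general $B$. Fix $i$ and a unit vector $z$, and let $x_t=\|z^\T V_i^t\|$. We have $\cR_{s,t+1}=\cJ_t\cR_{s,t}$ and $\cR_{t,t+1}=\cL_t$. Hence $\|\tau_{s,t+1}-\frac34\tau_{s,t}\|\le\eta_t\gamma_{s,t}$ and $\|\tau_{t,t+1}-\frac34I\|\le\eta_t$. Inserting this into \eqref{eq:V} gives
\[
x_{t+1}\ge\tfrac32x_t-K\eta_t\max_{s\le t}x_s-K\rho^t .
\]
Choose $t_0=t_0(\alpha,\kappa)$ large, and then $\theta$ small. For $t\le t_0$, \eqref{eq:null} shows that $\|V_i^t-v_tI\|\le K\theta$. Therefore
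\[
x_t\ge\tfrac12\max\{\alpha,x_0,\dots,x_t\}
\]
at $t=t_0$. If this holds at some $t\ge t_0$, the previous inequality gives $x_{t+1}\ge(\frac32-\kappa)x_t$, so it also holds at $t+1$. We conclude that $x_{T_1}\ge\frac\alpha2(\frac32-\kappa)^{T_1-t_0}$, as required.

\subsection{Proof of \eqref{eq:I3} and \eqref{eq:I4}}
Define
\[
\Xi(m)=Y'^{T_1}+\sum_{s<T_1}\cR'_{s,T_1}[Zm^s],\qquad
\bar X^{T_1}=\Xi\big((Z^\T V'^s/n)_{s<T_1}\big).
\]
Both are determined by $(B',Z)$. By \eqref{eq:null}, \eqref{eq:hs} and Lemma \ref{le:haar},
\[
\nf{X^{T_1}-\Xi((M^s)_s)}\prec\rho^{T_1}+s_{T_1}+n^{-1/50}\prec n^{-1/50}.
\]
The map $\Xi$ is $K\sqrt n$-Lipschitz for the norm $\max_s\nf{m^s}$, which gives \eqref{eq:I3}. By \eqref{eq:VV}, \eqref{eq:MV} and Lemma \ref{le:haar}, $\nf{M^t-Z^\T V'^t/n}\prec n^{-1/50}s_t$. Hence $\nf{X^{T_1}-\bar X^{T_1}}\prec n^{-1/50}(\frac32)^{T_1}$, which gives \eqref{eq:I4}. \qed

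\section{Proof of Theorem \ref{th:fail}}\label{app:fail}
We use the coordinates of Section \ref{sec:proofs} and take $c\le1/3000$. Let $\bar Z=\frac1n\sum_iZ_i$, so that $\mathbb E\nf{\bar Z}^2=d/n$. With probability $1-O(n^{-\kappa})$ we have $\|\bar Z\|\le n^{-1/4}$ and $\sqrt n\|B\|\le3c$, and each sign of $\det Z_i$ occurs at most $0.501n$ times. On this event, $\nb X\le1$ implies $\nb{BX}\le3c$ and $\|b_i\|\le1.001$.

\emph{Two bounds for one update.} Let $D$ be diagonal with entries in $[x_0,1]$, where $x_0\ge0$, and let $\|b\|\le1.001$. Then
\[
f(D,b)=\tfrac12(D+D^3)+\tfrac12(b-Db^\T D).
\]
Since $\|h-DhD\|\le2(1-x_0)\|h\|$, the symmetric part of $f(D,b)$ has its eigenvalues in
\begin{equation}\label{eq:sym}
\big[\tfrac12(x_0+x_0^3)-1.001(1-x_0),\ \ 1+1.001(1-x_0)\big].
\end{equation}
If the left endpoint is positive, it bounds $\smin(f(D,b))$ from below, and $\det f(D,b)>0$. Next put
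\[
U=\begin{pmatrix}D&(I-D^2)^{1/2}\\(I-D^2)^{1/2}&-D\end{pmatrix}\in\mathrm O(2d),\qquad\hat b=\diag(b,D).
\]
The matrix $f(D,b)$ is the upper left block of $U(I+\skw(U^\T\hat b))$. Therefore
\begin{equation}\label{eq:dil}
\|f(D,b)\|\le\sqrt{1+1.001^2}<1.42 .
\end{equation}
By equivariance, \eqref{eq:dil} gives $\nb{X^t}\le1$ for all $t$. As $1.42<\sqrt3$, the Newton--Schulz steps never change the sign of a determinant.

\emph{Arrival near $\Od$.} Let $a_0=\alpha$ and $a_{t+1}=S^{\circ(k-1)}(\varphi(a_t))$. We have $S(y)\ge y$ on $[0,1]$ and $\varphi(a)>a$ on $(\alpha_*,1)$. For $0<a\le\alpha_*$,
\[
S(\varphi(a))\ge\tfrac98a(1+a^2)(1-a^2/3)^2>a .
\]
Hence $a_t\to1$ in both cases of the theorem. Let $\xi_t=\max_i\|X_i^t-a_tI\|$. Since $\|b_i^t\|\le\|\bar Z\|+\xi_t+3c$, we have $\xi_{t+1}\le C_k(\xi_t+n^{-1/4}+c)$ with $C_k$ depending only on $k$. Choose $t_0$ large, then $c$ small and $n$ large. At time $t_0$ every block has positive determinant and singular values in $[0.93,1]$.

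\emph{Trapping for $k\ge2$.} Suppose all blocks have positive determinant and singular values in $[0.85,1]$. By \eqref{eq:sym} and \eqref{eq:dil}, $F_i$ has positive determinant and singular values in $[0.58,1.42]$. One Newton--Schulz step maps this interval into $[0.69,1]$. All later steps give values in $[0.87,1]$. So the property persists.

\emph{Trapping for $k=1$ and $d\le2$.} Suppose all blocks have positive determinant and singular values in $[0.93,1]$. Work in the singular bases of $X_i$. By \eqref{eq:sym}, the symmetric part of $F_i$ has its eigenvalues in $[0.797,1.071]$. For $d=1$ there is no skew part.

For $d=2$, write $b_i=\frac1n\sum_jZ_iZ_j^\T X_j+(BX)_i$. A term with $\det Z_j\ne\det Z_i$ has negative determinant. It is therefore within $0.035$ of a multiple of a reflection, and reflections are symmetric. So the skew parts of $b_i$ and $F_i$ have norm at most $0.501\cdot1.035+0.001<0.52$. If $\lambda_1,\lambda_2$ are the eigenvalues of the symmetric part of $F_i$, then
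\[
\|F_i\|\le\sqrt{\Big(\frac{\lambda_1+\lambda_2}2\Big)^2+0.52^2}+\frac{|\lambda_1-\lambda_2|}2\le1.207 .
\]
By convexity, the last bound need only be checked at the corners of $[0.797,1.071]^2$. Since $S$ maps $[0.797,1.207]$ into $[0.93,1]$, the property persists for $d=1,2$.

In both cases $\det X_i^t>0$ for all $i$ and all $t\ge t_0$. For any $Q\in\Od$, at least $0.499n$ indices have $\det(Z_iQ)=-1$. For each of them the segment from $Z_iQ$ to $X_i^t$ contains a singular matrix, so $\|X_i^t-Z_iQ\|\ge1$. \qed

\begin{thebibliography}{99}
\bibitem{AP} P. Ablin and G. Peyr\'e, Fast and accurate optimization on the orthogonal manifold without retraction, AISTATS, 2022.
\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan and C. Ma, Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval, Math. Program. 176 (2019).
\bibitem{E} A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988).
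\bibitem{LFW} G. Li, W. Fan and Y. Wei, Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization, Proc. Natl. Acad. Sci. USA 120 (2023).
\bibitem{L22} S. Ling, Improved performance guarantees for orthogonal group synchronization via generalized power method, SIAM J. Optim. 32 (2022).
\bibitem{L26} S. Ling, Improved global landscape guarantees for low-rank factorization in synchronization, arXiv:2601.20292.
\bibitem{MF} J. Ma and S. Fattahi, Convergence of gradient descent with small initialization for unregularized matrix completion, arXiv:2402.06756.
\bibitem{MB} A. D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, SIAM J. Optim. 34 (2024).
\bibitem{PHCH} H. Peng, D. Han, X. Chen and M. Huang, NS-RGS: Newton-Schulz based Riemannian gradient method for orthogonal group synchronization, arXiv:2604.07372.
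\bibitem{P} D. Pollard, \emph{A User's Guide to Measure Theoretic Probability}, Cambridge University Press, 2002.
\bibitem{SS} D. St\"oger and M. Soltanolkotabi, Small random initialization is akin to spectral learning, NeurIPS, 2021.
\bibitem{SH} Y. Su and W. Huang, An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton-Schulz iteration, arXiv:2608.22774.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{ZC} W. Zhang and C. Cui, Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise, arXiv:2612.42054.
\bibitem{ZB} Y. Zhong and N. Boumal, Near-optimal bounds for phase synchronization, SIAM J. Optim. 28 (2018).
\end{thebibliography}

\end{document}
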